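# A Short Proof of the Bickel–Ritov–Wellner Theorem on Estimation with Known Marginal Distributions

Claude

*Autonomous unpublished manuscript*

> Let $P$ be a law on a product space with known marginals $F$ and $G$, and assume that $P\ge\alpha(F\times G)$ for some $\alpha>0$. Bickel, Ritov and Wellner (1991) showed that, for $h\in L_2(P)$, the modified minimum chi-square estimator of $\int h\,dP$ is asymptotically linear and normal, provided that its partitions are nested, generate the two σ-fields and are not refined too quickly. We give a short, self-contained proof. The marginal constraints are applied to two test functions, and the remainder is controlled by one random variable whose second moment is bounded whatever the number of cells. No exponential inequality and no expansion of an inverse matrix or operator is used. It suffices that the smallest marginal probability of a set in the partitions be of larger order than $n^{-1/2}$; the original hypothesis has an extra logarithmic factor.

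*AMS 2020 subject classifications.* Primary 62G05, 62G20; secondary 60F05.

*Key words and phrases.* Known marginals, modified minimum chi square, calibration, asymptotic linearity.

## 1. Introduction.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from a law $P$ whose marginals $F$ and $G$ are given, and suppose that we wish to estimate $\int h\,dP$. A natural way to use the marginals is to group the data in a two-way table, adjust the cell frequencies until the row and column totals are correct, and average $h$ with the adjusted weights. Our aim in this article is to derive the first-order behavior of this estimator, for tables which grow with $n$, by as direct an argument as possible.

For a fixed table the adjustment is due to Deming and Stephan (1940). It is an instance of the calibration method of Deville and Särndal (1992). Growing tables were treated by Bickel, Ritov and Wellner (1991), hereafter BRW. Under conditions recalled in Section 2, their Theorem 1 shows that the influence function is the residual of $h$ after projection on the functions $a(x)+b(y)$. Their proof takes seven lemmas, and ends with a perturbation analysis of the equations which define this projection.

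Later work on the same model has turned to other estimators. Peng and Schick (2002) use least squares with orthonormal bases. Wang and Peng (2023) use empirical likelihood, with continuous marginals and $o(n^{1/4})$ trigonometric constraints. Liu, Mehta, Pal and Harchaoui (2024) study iterative proportional fitting on finite spaces.

The work closest to ours is that of Portier and Segers (2019) on Monte Carlo integration with a growing number of control variates; see also Leluc, Portier and Segers (2021). Specializing their general theorem is the shortest earlier route to the BRW theorem that we know. We compare the arguments in Section 4.

The devices used below are familiar. Subtracting a projection, and then bounding empirical cross products and Gram matrices by second moments, is standard for series estimators; see Newey (1997), Portier and Segers (2019) and Wang and Peng (2023). Bounding a Lagrange multiplier by testing its equation against the multiplier itself is the method of Owen (1990). Applying the Cauchy–Schwarz inequality over a ball of coefficients is the usual treatment of elliptical classes [van der Vaart and Wellner (1996), Section 2.13]. Inequality (3.2) appears in BRW's proof of their Lemma 1, and is proved again here.

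The simplification comes from applying these devices to the raw row and column indicators, with the *unweighted* Euclidean norm on their coefficients. Every point lies in exactly one row and one column. As a result, a single random variable, bounded in $L_2$, controls the whole remainder, and the number of constraints enters none of the estimates.

## 2. The estimator.

Let $P$ be a probability measure on $(\mathbb X\times\mathbb Y,\mathbf F_X\times\mathbf F_Y)$ with marginals $F$ and $G$. Keeping the labels of BRW, we write $P\in\mathbf P_\alpha$ if

$$
P(A\times B)\ge\alpha F(A)G(B)\qquad\text{for all }A\in\mathbf F_X,\ B\in\mathbf F_Y. \tag{P3}
$$

For each $n$ take nonrandom measurable partitions $A_1,\dots,A_k$ of $\mathbb X$ and $B_1,\dots,B_m$ of $\mathbb Y$. We suppress their dependence on $n$, and call the σ-fields they generate $\mathbf F_{nX}$ and $\mathbf F_{nY}$. The conditions on the partitions are as follows.

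**(F1)** $F(A_i)\ge\gamma_n/\sqrt n$ and $G(B_j)\ge\gamma_n/\sqrt n$ for all $i,j$, where $0<\gamma_n\to\infty$.

**(F2)** $\mathbf F_{nX}$ and $\mathbf F_{nY}$ increase with $n$.

**(F3)** $\bigcup_n\mathbf F_{nX}$ generates $\mathbf F_X$, and $\bigcup_n\mathbf F_{nY}$ generates $\mathbf F_Y$.

BRW also require $\gamma_n^2/\log n\to\infty$ and $\gamma_n/\sqrt n\to0$. We need neither.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be iid with law $P$. Let $N_{ij}$ count the observations in $A_i\times B_j$, and put $D=\{(i,j):N_{ij}>0\}$. For $(i,j)\in D$, let $\hat h_{ij}$ be the average of $h$ over the observations in that cell. Among real tables $\{p_{ij}:(i,j)\in D\}$ with row sums $F(A_i)$ and column sums $G(B_j)$, let $\{\hat p_{ij}\}$ minimize

$$
\sum_{(i,j)\in D}\frac{(N_{ij}-np_{ij})^2}{N_{ij}}. \tag{2.1}
$$

The estimator of $\theta_h(P)=\int h\,dP$ is

$$
\hat\theta_n=\sum_{(i,j)\in D}\hat p_{ij}\hat h_{ij}. \tag{2.2}
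$$

If no table has the required sums, set $\hat\theta_n=0$.

Let $\mathbf H_X$ and $\mathbf H_Y$ consist of the functions in $L_2(P)$ which depend only on $x$ and only on $y$, respectively. Write $\Pi$ for orthogonal projection in $L_2(P)$. For $P\in\mathbf P_\alpha$ and $h\in L_2(P)$, Lemma 1 below gives $u\in\mathbf H_X$ and $v\in\mathbf H_Y$, unique up to the transfer of a constant, with $u+v=\Pi(h\mid\mathbf H_X+\mathbf H_Y)$. Equivalently, the residual

$$
\tilde{\mathbf l}_h=h-u-v
$$

satisfies $E(\tilde{\mathbf l}_h\mid X)=E(\tilde{\mathbf l}_h\mid Y)=0$. These are the "ACE equations" of BRW.

**THEOREM 1.** *Let $P\in\mathbf P_\alpha$ with $\alpha>0$, let $h\in L_2(P)$, and assume* (F1)–(F3). *Then $\{\hat p_{ij}\}$ exists and is unique with probability tending to* 1, *and*

$$
\sqrt n\,\bigl(\hat\theta_n-\theta_h(P)\bigr)=\frac1{\sqrt n}\sum_{l=1}^n\tilde{\mathbf l}_h(X_l,Y_l)+o_p(1). \tag{2.3}
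$$

*In particular,*

$$
\sqrt n\,\bigl(\hat\theta_n-\theta_h(P)\bigr)\to_d N\bigl(0,E\tilde{\mathbf l}_h^2(X,Y)\bigr). \tag{2.4}
$$

*Remarks and further problems.*

1. *Empty cells and negative weights.* Under the hypotheses of BRW, the probability that some cell is empty is at most $(n/\gamma_n^2)\exp(-\alpha\gamma_n^2)\to0$. Thus Theorem 1 contains their theorem, whatever convention is adopted for empty cells. Also, Lemma 3 and (3.6) show that all the $\hat p_{ij}$, $(i,j)\in D$, are positive with probability tending to 1. Restricting (2.1) to nonnegative tables therefore leaves the theorem unchanged.

2. *The assumption* (P3). It is used only to obtain (3.2). Suppose instead that the maximal correlation $\rho$ of $X$ and $Y$ is less than 1. For centered $a\in\mathbf H_X$ and any $b\in\mathbf H_Y$ we have $2|E(ab)|\le\rho(Ea^2+Eb^2)$, which gives (3.2) with $\alpha=1-\rho$. So Theorem 1 holds with $\rho<1$ in place of (P3). We do not address the question, raised by BRW, of whether closedness of $\mathbf H_X+\mathbf H_Y$ alone is enough.

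3. *Efficiency.* Section 4 of BRW identifies $\tilde{\mathbf l}_h$ as the efficient influence function at $P\in\mathbf P_\alpha$. That calculation concerns the model rather than the estimator. We neither use nor repeat it.

## 3. Proof of Theorem 1.

We write $Pf=\int f\,dP$ and $\|f\|^2=Pf^2$; if $f$ depends on the sample, the sample is held fixed in the integral. Let $\mathbb P_n$ be the empirical measure and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$. Our only estimate of sampling error is

$$
E(\mathbb G_nf)^2=\operatorname{Var}_Pf\le Pf^2\qquad\text{for nonrandom }f\in L_2(P). \tag{3.1}
$$

Let $\mathbf V_n$ be the space of functions

$$
f(x,y)=\sum_ia_i1_{A_i}(x)+\sum_jb_j1_{B_j}(y).
$$

We make the coefficients unique by requiring $\sum_ia_iF(A_i)=0$, and define a norm on $\mathbf V_n$ by

$$
\|f\|_*^2=\sum_ia_i^2+\sum_jb_j^2 .
$$

Finally, put $r_n=h-\Pi(h\mid\mathbf V_n)$. This function is nonrandom and orthogonal to $\mathbf V_n$, and $Pr_n^2\le Ph^2$.

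We state three lemmas, under the hypotheses of Theorem 1, and deduce the theorem from them. They are proved in Section 5.

*The three lemmas.*

**LEMMA 1.** *If $a\in\mathbf H_X$, $b\in\mathbf H_Y$ and $Pa=0$, then*

$$
P(a+b)^2\ge\alpha\,(Pa^2+Pb^2). \tag{3.2}
$$

*Consequently $\mathbf H_X+\mathbf H_Y$ is closed, each of its elements has just one such decomposition, and*

$$
\sqrt n\,Pf^2\ge\alpha\gamma_n\|f\|_*^2\qquad\text{for all }f\in\mathbf V_n. \tag{3.3}
$$

**LEMMA 2.** *There is a random variable $M_n\ge0$ with $EM_n^2\le4+2Ph^2$ such that, simultaneously for all $f\in\mathbf V_n$,*

$$
|\mathbb G_nf|\le M_n\|f\|_*,\qquad|\mathbb G_n(r_nf)|\le M_n\|f\|_*,\qquad|\mathbb G_n(f^2)|\le M_n\|f\|_*^2 .
$$

**LEMMA 3.** *Suppose that $\mathbb P_nf^2>0$ for every nonzero $f\in\mathbf V_n$. Then some $g\in\mathbf V_n$ satisfies*

$$
\mathbb P_n\bigl((1+g)f\bigr)=Pf\qquad\text{for all }f\in\mathbf V_n. \tag{3.4}
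$$

*The unique constrained minimizer of* (2.1) *is $\hat p_{ij}=(1+g_{ij})N_{ij}/n$, where $g_{ij}$ is the value of $g$ on $A_i\times B_j$. Moreover, $\hat\theta_n=\mathbb P_n((1+g)h)$.*

*Deduction of the theorem.*

**PROOF OF THEOREM 1.** Since $M_n=O_p(1)$ and $\gamma_n\to\infty$, the event $\{M_n\le\alpha\gamma_n/2\}$ has probability tending to 1. On this event, (3.3) and Lemma 2 give

$$
\sqrt n\,\mathbb P_nf^2=\sqrt n\,Pf^2+\mathbb G_n(f^2)\ge\tfrac12\alpha\gamma_n\|f\|_*^2\qquad\text{for all }f\in\mathbf V_n, \tag{3.5}
$$

so Lemma 3 applies. We use (3.4) twice.

First take $f=g$. This yields

$$
\tfrac12\alpha\gamma_n\|g\|_*^2\le\sqrt n\,\mathbb P_ng^2=-\mathbb G_ng\le M_n\|g\|_*,
\qquad\text{so}\qquad\|g\|_*\le\frac{2M_n}{\alpha\gamma_n}. \tag{3.6}
$$

Next take $f=h-r_n$. Since $Pr_n=P(r_ng)=0$, this yields

$$
\sqrt n\,(\hat\theta_n-Ph)=\sqrt n\,\mathbb P_n\bigl((1+g)r_n\bigr)=\mathbb G_nr_n+\mathbb G_n(r_ng). \tag{3.7}
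$$

By Lemma 2 and (3.6), $|\mathbb G_n(r_ng)|\le2M_n^2/(\alpha\gamma_n)=o_p(1)$.

It remains to replace $r_n$ by $\tilde{\mathbf l}_h$. Because $\mathbf V_n\subset\mathbf H_X+\mathbf H_Y$, we have $r_n-\tilde{\mathbf l}_h=(u+v)-\Pi(u+v\mid\mathbf V_n)$. A projection is a best approximation, so

$$
\|r_n-\tilde{\mathbf l}_h\|\le\|u-E(u\mid\mathbf F_{nX})\|+\|v-E(v\mid\mathbf F_{nY})\|\to0 \tag{3.8}
$$

by (F2), (F3) and martingale convergence in $L_2$. Hence $\mathbb G_nr_n=\mathbb G_n\tilde{\mathbf l}_h+o_p(1)$ by (3.1). As $P\tilde{\mathbf l}_h=0$, this proves (2.3), and the central limit theorem gives (2.4). □

## 4. Comparisons.

Here we describe what has been removed from the two earlier arguments. Nothing in this section is used in the proofs.

*The original proof.* BRW obtain exponential bounds for all $km$ cell counts, and deduce that the largest Lagrange multiplier tends to 0. They then replace $h$ by its cell averages, and compare the empirical and population projections of this step function. The comparison requires perturbing the inverses of operators built from conditional expectations.

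In (3.6) we find instead that the *sum of the squares* of the multipliers tends to 0. This is strong enough to dispose of the remainder in (3.7) by Cauchy–Schwarz. The exponential bounds, the discretization of $h$ and the empirical projection of $h$ all become unnecessary.

*The regression argument.* Let $\phi$ be a vector of $d_n\to\infty$ centered, linearly independent functions in $L_2(P)$. Portier and Segers (2019) study the intercept in the least squares regression of $h$ on $\phi$,

$$
\hat\mu_n=\frac{\mathbb P_nh-\mathbb P_n(h\phi^T)\{\mathbb P_n(\phi\phi^T)\}^{-1}\mathbb P_n\phi}{1-\mathbb P_n(\phi^T)\{\mathbb P_n(\phi\phi^T)\}^{-1}\mathbb P_n\phi}. \tag{4.1}
$$

Suppose that the population residual $\varepsilon_n$ is nonzero and that the leverage $\phi^T\{P(\phi\phi^T)\}^{-1}\phi$ is uniformly $o(n/d_n)$. Their Theorem 1 then states that $\hat\mu_n-Ph=\mathbb P_n\varepsilon_n+o_p(\|\varepsilon_n\|/\sqrt n)$.

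To reach the BRW theorem in this way, one takes for $\phi$ a basis of the centered part of $\mathbf V_n$. One must then identify $\hat\theta_n$ with $\hat\mu_n$, starting from Lemma 3; verify the leverage condition, starting from Lemma 1; and pass to the limit as in (3.8). This route also needs only (3.2) and $\gamma_n\to\infty$, so the weaker hypotheses are within reach of their theorem too.

That route therefore requires our two deterministic lemmas and (3.8) *in addition to* the analysis of (4.1). The latter involves normalization by the population Gram matrix, control of the inverse empirical Gram matrix, and bounds on the numerator and denominator at rates depending on $d_n$. Here that analysis, the passage to regression and the leverage calculation are replaced by Lemma 2 and the three lines (3.5)–(3.7). The theorem of Portier and Segers covers far more general spaces of functions; our argument takes advantage of the indicator structure.

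## 5. Proofs of the lemmas.

**PROOF OF LEMMA 1.** If $a\in\mathbf H_X$ and $b\in\mathbf H_Y$ are simple functions, then $(a+b)^2$ is a nonnegative combination of indicators of rectangles. So (P3) gives

$$
P(a+b)^2\ge\alpha\iint(a+b)^2\,dF\,dG=\alpha\,(Pa^2+Pb^2+2\,Pa\,Pb). \tag{a}
$$

Both sides are continuous in $(a,b)\in\mathbf H_X\times\mathbf H_Y$, so (a) holds for all such pairs. Taking $Pa=0$ gives (3.2).

By (3.2), the decomposition with $Pa=0$ is unique, and the two components of a Cauchy sequence in $\mathbf H_X+\mathbf H_Y$ are themselves Cauchy. Hence the sum is closed. For $f\in\mathbf V_n$, (3.2) reads

$$
Pf^2\ge\alpha\Bigl\{\sum_ia_i^2F(A_i)+\sum_jb_j^2G(B_j)\Bigr\},
$$

and (3.3) follows from (F1). □

**PROOF OF LEMMA 2.** Let $e_1,\dots,e_{k+m}$ be the indicators of the rows $A_i\times\mathbb Y$ and the columns $\mathbb X\times B_j$. Then $e_s^2=e_s$ and $\sum_se_s=2$. Define

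$$
M_n^2=\sum_{s,t}\bigl\{\mathbb G_n(e_se_t)\bigr\}^2+\sum_s\bigl\{\mathbb G_n(r_ne_s)\bigr\}^2 . \tag{a}
$$

By (3.1),

$$
EM_n^2\le P\Bigl(\sum_{s,t}e_se_t\Bigr)+P\Bigl(r_n^2\sum_se_s\Bigr)=4+2Pr_n^2\le4+2Ph^2 .
$$

Write $f\in\mathbf V_n$ as $\sum_sc_se_s$ with $\sum_sc_s^2=\|f\|_*^2$. The three bounds follow from (a) on applying Cauchy–Schwarz to

$$
\mathbb G_nf=\sum_sc_s\mathbb G_n(e_se_s),\qquad
\mathbb G_n(r_nf)=\sum_sc_s\mathbb G_n(r_ne_s),\qquad
\mathbb G_n(f^2)=\sum_{s,t}c_sc_t\mathbb G_n(e_se_t).\qquad\square
$$

**PROOF OF LEMMA 3.** By hypothesis, $\mathbb P_n(f_1f_2)$ is an inner product on the finite-dimensional space $\mathbf V_n$. Let $g\in\mathbf V_n$ represent the linear functional $f\mapsto Pf-\mathbb P_nf$. This is (3.4).

Any table on $D$ can be written as $p_{ij}=(1+w_{ij})N_{ij}/n$. Regard $w$ as a function which is constant on cells; its values on empty cells play no part. The criterion (2.1) equals $n\mathbb P_nw^2$, and $\sum_Dp_{ij}\hat h_{ij}=\mathbb P_n((1+w)h)$. The row and column constraints say exactly that (3.4) holds with $w$ in place of $g$.

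Thus $g$ is feasible, and every feasible $w$ satisfies $\mathbb P_n((w-g)g)=0$. Hence

$$
\mathbb P_nw^2=\mathbb P_ng^2+\mathbb P_n(w-g)^2,
$$

and the minimum is attained precisely when $w=g$ on all occupied cells. □

## REFERENCES

BICKEL, P. J., RITOV, Y. and WELLNER, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* **19** 1316–1346.

DEMING, W. E. and STEPHAN, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.* **11** 427–444.

DEVILLE, J.-C. and SÄRNDAL, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.* **87** 376–382.

LELUC, R., PORTIER, F. and SEGERS, J. (2021). Control variate selection for Monte Carlo integration. *Stat. Comput.* **31**. arXiv:1906.10920.

LIU, L., MEHTA, R., PAL, S. and HARCHAOUI, Z. (2024). The benefits of balance: From information projections to variance reduction. arXiv:2408.15065.

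NEWEY, W. K. (1997). Convergence rates and asymptotic normality for series estimators. *J. Econometrics* **79** 147–168.

OWEN, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

PENG, H. and SCHICK, A. (2002). On efficient estimation of linear functionals of a bivariate distribution with known marginals. *Statist. Probab. Lett.* **59** 83–91.

PORTIER, F. and SEGERS, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* **56** 1168–1186. arXiv:1801.01797.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WANG, S. and PENG, H. (2023). Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. arXiv:2302.14768.
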